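# Space-time deep neural network approximations of arbitrarily high order for differential equations with rectified vector fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep artificial neural networks (ANNs) approximate the solutions of many differential equations without the curse of dimensionality when the coefficients are themselves given by ANNs. The known proofs emulate a time stepping method one step at a time. Since rectified ANNs are not differentiable, this gives a fixed, low order of convergence. We remove this restriction for ordinary differential equations and linear transport equations. Consider Lipschitz vector fields on $\mathbb R^d$ given by rectified ANNs of bounded depth and polynomial size. We show for every $\delta>0$ that the exact flow can be approximated in space and time with accuracy $\varepsilon$ by ANNs with at most $C_\delta d^{C_\delta}\varepsilon^{-\delta}$ parameters. The same bound holds for all Euler approximations, whatever the number of steps. For a fixed vector field of any depth, $O(|\ln\varepsilon|)$ parameters suffice, which is optimal unless the vector field is constant. As a consequence, linear transport equations inherit the approximation rate of their initial values without the curse of dimensionality. We also show that neither the depth restriction nor the growth of the exponent $C_\delta$ can be avoided unless 3-SAT has ANNs of subexponential size.

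**Contents**

1. Introduction
2. ANN calculus for programs with branching
3. Switching estimates for Euler approximations
4. ANN approximation results
5. Lower bounds

## 1 Introduction

A number of results show that deep artificial neural networks (ANNs) can approximate solutions of partial differential equations (PDEs) with a number of parameters which is polynomial in the dimension $d$ and in the reciprocal accuracy $\varepsilon^{-1}$ (cf., e.g., [1, 3, 7, 9]). The basic tool for space-time estimates of this kind is due to Grohs, Hornung, Jentzen & Zimmermann [6]. They consider a linearly growing vector field given by a rectified ANN, and they approximate its Euler scheme with $N$ steps on $[0,T]\times\mathbb R^d$ using $Cd^CN^6(1+|\ln\varepsilon|^2)$ parameters [6, Theorem 1.1].

This bound is logarithmic in the accuracy, but its target is the Euler scheme. To reach the solution of the differential equation one assumes a Lipschitz bound and takes $N$ of order $\varepsilon^{-1}$, and then the logarithmic rate is lost. Later results for flows and transport equations also have algebraic rates of a fixed order; see Beneventano et al. [3], Dahmen [5], Kang & Gong [10], and Müller [15]. Laakmann & Petersen [13] obtain higher orders for $C^k$ vector fields, with a term $\varepsilon^{-d/k}$ in the number of parameters. A rectified ANN, however, is not even $C^1$.

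The main result of this article, Theorem 4.3, removes the dependence on $N$ and covers the exact flow. We first state a special case.

**Theorem 1.1.** *Let $\mathbf N$ be the set of all tuples $\Phi=((W_k,B_k))_{k=1}^{H+1}\in\times_{k=1}^{H+1}(\mathbb R^{l_k\times l_{k-1}}\times\mathbb R^{l_k})$ with $H\in\mathbb N_0$, $l_0,\dots,l_{H+1}\in\mathbb N$. For such a tuple let $\mathcal H(\Phi)=H$, $\mathcal P(\Phi)=\sum_{k=1}^{H+1}l_k(l_{k-1}+1)$, and $(\mathcal R(\Phi))(x_0)=W_{H+1}x_H+B_{H+1}$, where $x_k=\max\{W_kx_{k-1}+B_k,0\}$ componentwise.*

*Let $\mathfrak C\in[1,\infty)$, $T\in(0,\infty)$, and let $\Phi_d\in\mathbf N$, $f_d=\mathcal R(\Phi_d)\in C(\mathbb R^d,\mathbb R^d)$, $d\in\mathbb N$, satisfy for all $d\in\mathbb N$, $x,z\in\mathbb R^d$ that*
$$\|f_d(0)\|\le\mathfrak C,\qquad\|f_d(x)-f_d(z)\|\le\mathfrak C\|x-z\|,\qquad\mathcal H(\Phi_d)\le\mathfrak C,\qquad\mathcal P(\Phi_d)\le\mathfrak Cd^{\mathfrak C}.$$
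*Let $t\mapsto Y^{d,\infty}_{t,x}$ be the solution of $y'=f_d(y)$, $y(0)=x$, and for $N\in\mathbb N$ let $t\mapsto Y^{d,N}_{t,x}$ be its linearly interpolated Euler approximation with step size $T/N$. Then there exist $\Psi_{\varepsilon,d,N}\in\mathbf N$, $\varepsilon\in(0,1]$, $d\in\mathbb N$, $N\in\mathbb N\cup\{\infty\}$, such that*

*(i) it holds for all $\varepsilon,d,N$ and $(t,x)\in[0,T]\times\mathbb R^d$ that*
$$\|Y^{d,N}_{t,x}-(\mathcal R(\Psi_{\varepsilon,d,N}))(t,x)\|\le\varepsilon(1+\|x\|^2),$$

*(ii) it holds for all $\varepsilon,d,N$ and $(t,x)\in[0,T]\times\mathbb R^d$ that $\|(\mathcal R(\Psi_{\varepsilon,d,N}))(t,x)\|\le e^{\mathfrak CT}(1+\|x\|)$,*

*(iii) for every $\delta>0$ there exists $C\in\mathbb R$ such that for all $\varepsilon,d,N$ it holds that*
$$\mathcal P(\Psi_{\varepsilon,d,N})\le Cd^C\varepsilon^{-\delta},$$

*(iv) for every $d\in\mathbb N$ there exists $C\in\mathbb R$ such that for all $\varepsilon,N$ it holds that*
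$$\mathcal P(\Psi_{\varepsilon,d,N})\le C(1+|\ln\varepsilon|).$$

Theorem 1.1 follows directly from Theorem 4.3 in Subsection 4.3, which makes the dependence on the depth, the size, the Lipschitz constant, and the time horizon explicit. Corollary 4.4 applies item (iii) to linear transport PDEs: if the initial values can be approximated with $Cd^C\varepsilon^{-\alpha}$ parameters, then so can the space-time solutions, with the same $\alpha$.

Item (iv) is optimal for every non-constant vector field (Proposition 5.1). In item (iii) our exponent of $d$ is of order $1/\delta$. Proposition 5.3 shows that a smaller order of growth, or the removal of the depth bound, would give ANNs of subexponential size for 3-SAT.

Our ANNs do not perform the Euler steps one by one. As long as a trajectory stays in a region where the vector field is affine, arbitrarily many steps amount to one affine map, and a few sign conditions at the two ends certify that the region was not left. A binary search therefore makes the cost proportional to $\ln N$ times the number of changes of region. We bound this number in two ways.

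- For item (iii) we replace the equation by a finite system of Picard iterates. Its trajectories are piecewise polynomial, and the number of pieces is polynomial in the size of the ANN, in every dimension.
- For item (iv) we prove a switching estimate for the true trajectories (Theorem 3.7). It is uniform in the step size, independent of the position of the regions, and, in fixed dimension, polynomial in their number. Finiteness and uniform boundedness of the number of switchings of exact solutions have been studied by Sussmann [17], Çamlıbel, Pang & Shen [4], and Shen [16].

As in [6], we count parameters and do not estimate their magnitude. Unlike [6], we assume a Lipschitz bound and do not allow additive perturbations of the Euler scheme, so diffusion terms are not covered.

The article has four further sections. Section 2 converts algorithms with branching into ANNs and sets up the binary search. Section 3 proves the switching estimate. Section 4 contains the main result and its application to transport PDEs, and Section 5 contains the lower bounds.

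## 2 ANN calculus for programs with branching

We use $\mathbf N$, $\mathcal H$, $\mathcal P$, and $\mathcal R$ from Theorem 1.1; this is the formalism of [6, Section 2]. The emulation of algorithms by ANNs is a familiar principle (cf., e.g., Kratsios et al. [12]). In Proposition 2.2 we repair discontinuities by taking a median of shifted copies. This idea is due to Lu et al. [14], who use exponentially many copies. Generic shifts allow us to use linearly many.

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $r_+=\max\{r,0\}$. We set $\chi(r)=1$ for $r>0$ and $\chi(r)=0$ for $r\le0$. A *block* is a set of consecutive integers. The letter $c$ denotes positive absolute constants, whose value may change from one occurrence to the next.

### 2.1 Programs

**Definition 2.1.** An *instruction* on $\mathbb R^w$ is either an affine map $\mathbb R^w\to\mathbb R^w$ or a *gate*. A gate replaces one coordinate $z_j$ by $z_j\chi(z_i)$ and leaves the others unchanged. A *program* of width $w$ and length $s$ is a sequence of $s$ instructions on $\mathbb R^w$. For $D,D'\le w$, it *computes* $G\colon\mathbb R^D\to\mathbb R^{D'}$ if it maps every $(z,0)$ to a vector whose first $D'$ coordinates are $G(z)$. A map has *cost at most $Q$* if a program of width and length at most $Q$ computes it.

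The following elementary facts are used without further mention.

- One affine instruction can set, copy, permute, and erase coordinates.
- A bounded number of instructions produces $r_+$, the bit $\chi(r)$, a negation, or the conjunction $\chi(b_1+\dots+b_k-k+\frac12)$ of any number of bits.
- Choosing between two vectors in $\mathbb R^D$ according to a bit takes at most $cD$ instructions.
- The map $\mathcal R(\Phi)$ has cost at most $c\mathcal P(\Phi)$.
- Programs which run one after the other can reuse their auxiliary coordinates, so their widths do not add up.

We also note that $\mathcal P(\Phi)\ge2(l_1+\dots+l_{H+1})$.

### 2.2 ANN approximations for programs

**Proposition 2.2.** *Let $K\subseteq\mathbb R^D$ be a product of non-degenerate compact intervals, let $\pi\colon\mathbb R^D\to K$ be the nearest point projection, and let $F\in C(K,\mathbb R^d)$, $\varepsilon>0$. Let $G$ be computed by a program of width $w$ and length $s$ and satisfy $\sup_K\|F-G\|_\infty\le\varepsilon$. Then there exists $\Psi\in\mathbf N$ such that*

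*(i) it holds for all $z\in\mathbb R^D$ that $\|F(\pi(z))-(\mathcal R(\Psi))(z)\|_\infty\le2\varepsilon$, and*

*(ii) it holds that $\mathcal P(\Psi)\le cw^6s$.*

*Proof of Proposition 2.2.* Once the outcomes of all gates are fixed, the program is affine. Hence there is a finite set $\mathcal G$ of affine functions such that, on input $z$, every coordinate at every stage equals $g(z)$ for some $g\in\mathcal G$. Let $B>0$ bound these functions on $K$ and let $n=2D+1$. Choose $\eta\in(0,1)$ with $\|F((1-\eta)z+\eta v)-F(z)\|_\infty\le\varepsilon$ for all $z,v\in K$.

Consider distinct indices $j_0,\dots,j_D\in\{1,\dots,n\}$ and non-constant $g_0,\dots,g_D\in\mathcal G$. Fix $\alpha\in\mathbb R^{D+1}\setminus\{0\}$ with $\sum_i\alpha_i\nabla g_i=0$. Then
$$\sum_i\alpha_ig_i\big((1-\eta)z+\eta v_{j_i}\big)=\sum_i\alpha_ig_i(\eta v_{j_i})\tag{1}$$
for all $z$, and the right-hand side is a non-constant affine function of $(v_1,\dots,v_n)$. There are finitely many such functions, so we can choose $v_1,\dots,v_n\in K$ at which none of them vanishes.

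For $\delta>0$ call $z'\in K$ *good* if $g(z')\notin(0,\delta)$ for all $g\in\mathcal G$. If $\delta$ is small enough, then no constant member of $\mathcal G$ lies in $(0,\delta)$, and (1) shows for every $z\in K$ that at least $D+1$ of the points $(1-\eta)z+\eta v_j$ are good.

With $\lambda=2B/\delta$ it holds for all $|b|\le B$ and $a\notin(0,\delta)$ that
$$b\chi(a)=(b+\lambda a-B)_+-(\lambda a-B)_+.$$
Replacing every gate by this expression gives a map $\widetilde G$ which equals $G$ at good points. Let $\mathcal R(\Psi)$ be the coordinatewise median of the $n$ vectors $\widetilde G((1-\eta)\pi(z)+\eta v_j)$. More than half of these vectors are within $2\varepsilon$ of $F(\pi(z))$ in the maximum norm, which proves item (i).

The medians can be found by sorting with at most $n^2$ comparisons. Since $r=r_+-(-r)_+$ and $\max\{a,b\}=a+(b-a)_+$, one hidden layer with at most $n(2w+2)$ neurons suffices for each of the following: the projection, one modified instruction in all $n$ copies, and one comparison in all $d$ coordinates. Merging consecutive affine maps yields an ANN with at most $s+n^2+1$ hidden layers of width at most $cw^2$. This proves item (ii) and finishes the proof of Proposition 2.2. ∎

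### 2.3 Programs for iterated maps

**Proposition 2.3.** *Let $n,Q,S\in\mathbb N$, let $F\colon\mathbb R^D\to\mathbb R^D$, and let $E_1,\dots,E_n\subseteq\mathbb R^D$. Assume that*

*(a) $F$ and the maps $z\mapsto(\mathbb 1_{E_q}(z),\mathbb 1_{E_q}(z)F^q(z))$, $1\le q\le n$, have cost at most $Q$, and*

*(b) for every $z$ the set $\{0,\dots,n\}$ splits into at most $S$ blocks such that $F^k(z)\in E_q$ whenever $k$ and $k+q$ lie in the same block.*

*Then there is a program of width at most $cQ$ and length at most $cQS\ln(2n)$ which maps $(z,r)$ to $F^r(z)$ for all $z\in\mathbb R^D$, $r\in\{0,\dots,n\}$.*

*Proof of Proposition 2.3.* The program keeps a pair $(F^k(z),r-k)$ and starts at the position $k=0$. Let $J=\lfloor\log_2n\rfloor$. The operation $M_j$ advances the position by $2^j$ if $F^k(z)\in E_{2^j}$ and $r-k\ge2^j$. The operation $M$ advances it by $1$ if $r-k\ge1$. Otherwise these operations do nothing. Each has cost at most $cQ$. A *sweep* consists of $M_J,\dots,M_0,M$ in this order.

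Suppose that a sweep starts at $k$, and let $b$ be the minimum of $r$ and the last element of the block of $k$. We claim that the position exceeds $b-2^j$ after $M_j$. Initially it exceeds $b-2^{J+1}$. If it lies in $(b-2^{j+1},b-2^j]$ before $M_j$, then $M_j$ advances it, by (b). The claim follows by descending induction.

The sweep therefore ends at a position of at least $\min\{r,b+1\}$. So every sweep reaches $r$ or leaves the current block, and $S$ sweeps suffice. This finishes the proof of Proposition 2.3. ∎

## 3 Switching estimates for Euler approximations

Lemma 3.2 and item (i) of Lemma 3.6 are well known. Lemma 3.3 is a variant of the classical disconjugacy argument of de la Vallée Poussin and of Thom's lemma (for the latter cf., e.g., [2]). The main step of this section is Proposition 3.4. For earlier switching bounds we refer again to [4, 16, 17]; we do not use their results.

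### 3.1 A priori estimates

**Definition 3.1.** Let $\mathbb G_h=h\mathbb N_0$ for $h>0$, let $\mathbb G_0=[0,\infty)$, and write $\underline t=\max(\mathbb G_h\cap[0,t])$. For a Lipschitz continuous $f\colon\mathbb R^d\to\mathbb R^d$, $h\ge0$, and $x\in\mathbb R^d$ let $Y^{h,x}$ be the solution of
$$Y^{h,x}_t=x+\int_0^tf(Y^{h,x}_{\underline s})\,ds,\qquad t\ge0.$$
Thus $h>0$ gives the linearly interpolated Euler approximation and $h=0$ gives the exact flow.

**Lemma 3.2.** *Let $f$ be $L$-Lipschitz with $\|f(0)\|\le L$, and let $h\ge0$, $N\in\mathbb N$, $0\le t\le T$, $x,z\in\mathbb R^d$. Then*

*(i) $1+\|Y^{h,x}_t\|\le e^{Lt}(1+\|x\|)$,*

*(ii) $\|Y^{h,x}_t-Y^{h,z}_t\|\le e^{Lt}\|x-z\|$, and*

*(iii) $\|Y^{T/N,x}_t-Y^{0,x}_t\|\le e^{3LT}(1+\|x\|)/N$.*

*Proof of Lemma 3.2.* Gronwall's inequality, applied to running maxima, gives items (i) and (ii). For $h=T/N$ and $s\le T$, item (i) yields $\|Y^{h,x}_s-Y^{h,x}_{\underline s}\|\le hLe^{LT}(1+\|x\|)$. Gronwall's inequality then bounds the difference in item (iii) by $(LT)^2e^{2LT}(1+\|x\|)/N$, and $(LT)^2\le e^{LT}$. This finishes the proof of Lemma 3.2. ∎

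### 3.2 Sign changes for linear equations

A real function $\omega$ has *at least $r$ sign changes* if there are $t_0<\dots<t_r$ with $\omega(t_{i-1})\omega(t_i)<0$ for all $i$.

**Lemma 3.3.** *Let $L>0$, $h\ge0$, $A\in\mathbb R^{d\times d}$, and $\tau\in\mathbb G_h$ satisfy $\|A\|\le L$ and $\tau\le1/(4dL)$. Let $v\colon\mathbb G_h\cap[0,\tau]\to\mathbb R^d$ satisfy $v(t)=v(0)+\int_0^tAv(\underline s)\,ds$, let $u\in\mathbb R^d$, and let $\omega_j=\langle u,A^jv\rangle$. Then*

*(i) $\omega_0$ has at most $d-1$ sign changes, and*

*(ii) if $\omega_j(0)\omega_j(\tau)\ge0$ for all $0\le j<d$, then $\omega_0$ has no sign change.*

*Proof of Lemma 3.3.* Let $\lambda=2dL$ and $y=(\lambda^{-j}\omega_j)_{0\le j<d}$. Note that
$$\omega_j(t')-\omega_j(t)=\int_t^{t'}\omega_{j+1}(\underline s)\,ds.\tag{2}$$
The Cayley–Hamilton theorem shows that
$$\lambda^{-d}|\omega_d|\le\sum_{j<d}\binom dj(L/\lambda)^{d-j}\|y\|_\infty=\Big[\big(1+\tfrac1{2d}\big)^d-1\Big]\|y\|_\infty\le\|y\|_\infty.$$
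Gronwall's inequality hence gives $\|y(t)-y(0)\|_\infty\le(e^{1/2}-1)\|y(0)\|_\infty$. So either $y$ vanishes identically, or some $\omega_j$ with $j<d$ has a constant non-zero sign. In both cases there is $j<d$ such that $\omega_j$ has no sign change.

By (2), if $\omega_i$ has at least $r$ sign changes, then $\omega_{i+1}$ has at least $r-1$. This proves item (i). Moreover, if $\omega_{i+1}$ has no sign change, then $\omega_i$ is monotone, and then $\omega_i(0)\omega_i(\tau)\ge0$ excludes a sign change of $\omega_i$. Descending from $j$ proves item (ii). This finishes the proof of Lemma 3.3. ∎

### 3.3 Returns to a polyhedron

**Proposition 3.4.** *Let $\ell_1,\dots,\ell_m\colon\mathbb R^d\to\mathbb R$ be affine with $\|\nabla\ell_i\|=1$, let $\Delta=\max\{0,\ell_1,\dots,\ell_m\}$, and let $C=\{\Delta=0\}$. Let $\Lambda>0$, let $g(z)=Az+b$ with $\|A\|\le\Lambda$, and let $f$ be Lipschitz continuous with*
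$$\|f(z)-g(z)\|\le\Lambda\Delta(z),\qquad z\in\mathbb R^d.$$
*Let $h\ge0$, $x\in\mathbb R^d$, $Y=Y^{h,x}$, and $\tau\in\mathbb G_h$ with $0<\tau\le1/(160d^2\Lambda)$. Then $\{t\in\mathbb G_h\cap[0,\tau]\colon Y_t\in C\}$ is the intersection of $\mathbb G_h$ with a union of at most $(4^dm)^d$ intervals.*

The idea is that many oscillations in some directions must be driven by a much larger excursion in a new direction, and that there are only $d$ directions.

*Proof of Proposition 3.4.* Let $\theta=1/(4d)$ and $\rho=1/(20d)$. A *$k$-frame* is a tuple $\varphi=(\varphi_1,\dots,\varphi_k)$ of affine functions with orthonormal gradients; necessarily $k\le d$. For $B=[s,s']\subseteq[0,\tau]$ write
$$|\varphi|_B=\max_{t\in B}\|\varphi(Y_t)\|,\qquad\Delta_B=\max_{t\in[\underline s,s']}\Delta(Y_t).$$
We call $B$ a *bump* of $\varphi$ if
$$|\varphi|_B>0,\qquad\max\{\|\varphi(Y_s)\|,\|\varphi(Y_{s'})\|\}\le\theta|\varphi|_B,\qquad\Delta_B\le2|\varphi|_B.$$
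Families of bumps are always understood to have disjoint interiors.

*Step 1. In every family of $4^d$ bumps of a $k$-frame $\varphi$ there are one or more consecutive bumps whose convex hull $I$ satisfies $|\varphi|_I\le\rho\Delta_I$.*

Assume the contrary. We construct hulls $I_1\supseteq\dots\supseteq I_{2d}$, where $I_r$ contains at least $2^{2d+1-r}-1$ of the bumps, and intervals $U_r\subseteq I_r$. Let $I_1$ be the hull of all the bumps. Given $I_r$, let $\|\varphi(Y)\|$ attain its maximum over $I_r$ at $s_r$, and let $U_r$ be the bump, or the closed gap between consecutive bumps, which contains $s_r$. At both endpoints of $U_r$ we have $\|\varphi(Y)\|\le\theta|\varphi|_{I_r}$. On one side of $U_r$ lie at least $2^{2d-r}-1$ bumps of $I_r$. For $r<2d$ let $I_{r+1}$ be their hull. The intervals $U_1,\dots,U_{2d}$ have disjoint interiors.

Let $\sigma=\underline{\min I_{2d}}$. Since $h\|A\|<1$, there is a solution $Z$ of $Z_t=Z_0+\int_0^tg(Z_{\underline s})\,ds$ with $Z_\sigma=Y_\sigma$. Let $\mu_r$ be the maximum of $\|Y-Z\|$ over $[\underline{\min I_r},\max I_r]$, an interval which contains $\sigma$. Integration from $\sigma$ gives $\mu_r\le\tau\Lambda(\mu_r+\Delta_{I_r})$. Hence
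$$\mu_r\le2\tau\Lambda\Delta_{I_r}\le2\tau\Lambda\rho^{-1}|\varphi|_{I_r}\le\theta|\varphi|_{I_r}.$$
Consequently $\|\varphi(Z)\|\ge\frac34|\varphi|_{I_r}$ at $s_r$, and $\|\varphi(Z)\|\le\frac1{2d}|\varphi|_{I_r}$ at the endpoints of $U_r$.

For each $y\in\mathbb R^k$ at least half of the vectors $u\in\{-1,1\}^k$ satisfy $|\langle u,y\rangle|\ge\|y\|_\infty$, as one sees by flipping the sign at a largest coordinate. So there is one $u$ such that, for at least $d$ indices $r$,
$$|\langle u,\varphi(Z_{s_r})\rangle|\ge\frac{3}{4\sqrt d}|\varphi|_{I_r}.$$
At the endpoints of $U_r$ the same expression is at most $\frac1{2\sqrt d}|\varphi|_{I_r}$. The right derivative of $\langle u,\varphi(Z_t)\rangle$ therefore takes both signs inside each of these $d$ intervals, and thus has at least $d$ sign changes. This derivative equals $\langle\sum_ju_j\nabla\varphi_j,g(Z_{\underline t})\rangle$, so we have contradicted Lemma 3.3(i) with $v=g(Z)$.

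*Step 2. Every hull $I$ as in Step 1 contains a bump of a $(k+1)$-frame which depends only on $\varphi$ and on an index $i\le m$.*

Let $a=\Delta_I>0$. Every bump $B'$ in $I$ satisfies $\Delta_{B'}\le2\rho a$. Applying this to the first and the last bump shows that $\Delta(Y)\le2\rho a$ on $[\underline{\min I},\min I]$ and at $\max I$. Hence there are $i\le m$ and $s<t<s'$ in $I$ with
$$\ell_i(Y_t)=a,\qquad\ell_i(Y_s)=\ell_i(Y_{s'})=2\rho a.$$
Let $B=[s,s']$ and $\psi=\ell_i-\sum_j\langle\nabla\ell_i,\nabla\varphi_j\rangle\varphi_j$. On $I$ we have $|\psi(Y)-\ell_i(Y)|\le\|\varphi(Y)\|\le\rho a$. Thus $\psi(Y_t)\ge(1-\rho)a$, while $|\psi(Y)|\le3\rho a$ at $s$ and $s'$. In particular $\psi$ is not constant, so $\gamma=\|\nabla\psi\|\in(0,1]$ and $\varphi'=(\varphi,\psi/\gamma)$ is a $(k+1)$-frame.

Observe that $|\varphi'|_B\ge(1-\rho)a/\gamma\ge a/2\ge\Delta_B/2$. At $s$ and $s'$ we have $\|\varphi'(Y)\|\le4\rho a/\gamma\le\theta|\varphi'|_B$. So $B$ is a bump of $\varphi'$.

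*Step 3.* Let $R=(4^dm)^d$. If the assertion fails, there are $t_0<\dots<t_{2R}$ in $\mathbb G_h\cap[0,\tau]$ with $Y_{t_j}\in C$ exactly for even $j$. On each $[t_{2j},t_{2j+2}]$ the positive maximum of $\Delta(Y)$ is attained by some $\ell_i(Y)$. This function has a zero on either side of the maximum point within the interval, and these zeros bound a bump of the $1$-frame $(\ell_i)$. Hence some $1$-frame has $R/m=4^d(4^dm)^{d-1}$ bumps.

Grouping bumps into consecutive families of $4^d$ and applying Steps 1 and 2 shows that a $k$-frame with $4^dmR'$ bumps yields a $(k+1)$-frame with $R'$ bumps. We obtain a $d$-frame with $4^d$ bumps and then a $(d+1)$-frame, which is impossible. This finishes the proof of Proposition 3.4. ∎

### 3.4 Switching estimates for piecewise affine vector fields

**Definition 3.5.** An *arrangement* of size $m\in\mathbb N$ consists of $m$ distinct hyperplanes $\{\ell_i=0\}\subseteq\mathbb R^d$ with $\|\nabla\ell_i\|=1$. Its *cells* are the closures of the connected components of the complement of their union. There are at most $\sum_{j\le d}\binom mj\le(m+1)^d$ cells. A map $f\colon\mathbb R^d\to\mathbb R^d$ is *adapted* to the arrangement if it agrees on each cell $C$ with an affine map $f_C(z)=A_Cz+b_C$.

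**Lemma 3.6.**

*(i) Let $H\in\mathbb N$ and $\Phi\in\mathbf N$ satisfy $\mathcal H(\Phi)\le H$ and $\mathcal R(\Phi)\in C(\mathbb R^d,\mathbb R^d)$. Then $\mathcal R(\Phi)$ is adapted to an arrangement of size at most $\mathcal P(\Phi)^{dH}$.*

*(ii) Let $f$ be $L$-Lipschitz and adapted to an arrangement of size $m$. Let $C$ be a cell and choose the signs of the $\ell_i$ such that $C=\{\max_i\ell_i\le0\}$. Then $\|A_C\|\le L$ and $\|f-f_C\|\le2Lm\max\{0,\ell_1,\dots,\ell_m\}$.*

*Proof of Lemma 3.6.* Let $P=\mathcal P(\Phi)$. Suppose that the complement of finitely many hyperplanes is covered by at most $P^{d(k-1)}$ disjoint open convex sets, on each of which the first $k-1$ hidden layers act affinely. On each of these sets the neurons of layer $k$ define at most $l_k$ hyperplanes, which cut it into at most $(l_k+1)^d\le P^d$ parts. By induction at most $\sum_kl_kP^{d(k-1)}\le P^{dH}$ hyperplanes arise in total; if none arises, we add one. Each component of their complement lies in one of the final convex sets. This proves item (i).

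For item (ii), note that $\|A_C\|\le L$ because cells have interior points. Fix $z_0$ in the interior of $C$. For $z$ in a dense set, $z$ lies on no hyperplane and the segment from $z_0$ to $z$ meets no two hyperplanes at the same point. This segment crosses each hyperplane with $\ell_i(z)>0$ once, and no other. At such a crossing the two affine pieces agree on the hyperplane, so they differ by $\beta_i\ell_i$ with $\|\beta_i\|\le2L$. Hence $f(z)-f_C(z)=\sum_{i\colon\ell_i(z)>0}\beta_i\ell_i(z)$, and item (ii) follows by continuity. This finishes the proof of Lemma 3.6. ∎

**Theorem 3.7.** *Let $L,T>0$, $h\ge0$, $x\in\mathbb R^d$, and let $f$ be $L$-Lipschitz and adapted to an arrangement of size $m$. Then $\mathbb G_h\cap[0,T]$ is covered by at most*
$$(1+640d^2mLT)\big(4^dm(m+1)\big)^d$$
*intervals $J$ of length at most $1/(4dL)$ such that each of the sets $\{Y^{h,x}_t\colon t\in J\cap\mathbb G_h\}$ is contained in one cell.*

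*Proof of Theorem 3.7.* Let $\tau_0=1/(320d^2mL)$. If $h>\tau_0$, we use the at most $1+T/\tau_0$ single grid points. Otherwise $\tau=\underline{\tau_0}\ge\tau_0/2$, and $[0,T]$ is covered by at most $1+2T/\tau_0$ windows $[i\tau,(i+1)\tau]$. By Lemma 3.6(ii), Proposition 3.4 applies with $g=f_C$ and $\Lambda=2Lm$ to each window and each of the at most $(m+1)^d$ cells $C$. This finishes the proof of Theorem 3.7. ∎

## 4 ANN approximation results

In this section we apply Proposition 2.3 twice: to the Euler map in Subsection 4.1 and to a system of Picard iterates in Subsection 4.2. The second application uses the argument behind Thom's lemma [2] and does not depend on Theorem 3.7. Subsection 4.3 combines the two into the main result.

### 4.1 Programs for Euler approximations in fixed dimension

**Proposition 4.1.** *Let $L,T>0$, $N\in\mathbb N$, $h=T/N$, and let $f\colon\mathbb R^d\to\mathbb R^d$ be $L$-Lipschitz and adapted to an arrangement of size $m$. Then there is a program of width at most $(2^dm)^{cd}$ and length at most $(2^dm)^{cd}(1+LT)\ln(2N)$ which maps $(x,k)$ to $Y^{h,x}_{kh}$ for all $x\in\mathbb R^d$, $k\in\{0,\dots,N\}$.*

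*Proof of Proposition 4.1.* Let $F=\mathrm{id}+hf$ and $F_C=\mathrm{id}+hf_C$, and define affine functions
$$\omega_{C,i,j}(x)=\langle\nabla\ell_i,A_C^jf_C(x)\rangle,\qquad1\le i\le m,\quad0\le j<d.$$
If $qh>1/(4dL)$, let $E_q=\emptyset$. Otherwise let $E_q$ be the set of all $x$ for which some cell $C$ satisfies
$$x\in C,\qquad F_C^q(x)\in C,\qquad\omega_{C,i,j}(x)\,\omega_{C,i,j}(F_C^q(x))\ge0\quad\text{for all }i,j.\tag{3}$$

Assume (3). Lemma 3.3(ii), applied to $v(kh)=f_C(F_C^k(x))$ and $u=\nabla\ell_i$, shows that $k\mapsto\ell_i(F_C^k(x))$ is monotone on $\{0,\dots,q\}$ for each $i$. All these points therefore lie in $C$, and $F^q(x)=F_C^q(x)$.

The map $F_C^q$ is a single affine instruction, and (3) is a logical combination of at most $cdm$ signs of affine functions of $x$. Running through all cells, we obtain hypothesis (a) of Proposition 2.3 with $Q=cdm(m+1)^d$.

Next fix $x$. Theorem 3.7 splits $\{0,\dots,N\}$ into at most $(2^dm)^{cd}(1+LT)$ blocks of duration at most $1/(4dL)$, on each of which $F^k(x)$ stays in one cell $C$. On such a block each of the $md$ sequences $\omega_{C,i,j}(F^k(x))$ has at most $d-1$ sign changes, by Lemma 3.3(i) with $u=(A_C^j)^{\mathsf T}\nabla\ell_i$. We can hence cut the block into at most $md^2$ blocks on which none of these sequences changes sign. These blocks satisfy hypothesis (b). An application of Proposition 2.3 with $n=N$ finishes the proof of Proposition 4.1. ∎

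### 4.2 Programs for Euler approximations in high dimension

**Proposition 4.2.** *Let $L,T>0$, $H,N\in\mathbb N$, $h=T/N$, $p\in\{2,3,\dots\}$, and $\kappa\in(0,\frac12]$. Let $\Phi\in\mathbf N$ satisfy $\mathcal H(\Phi)\le H$, let $P=\mathcal P(\Phi)$, and assume that $f=\mathcal R(\Phi)\colon\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz with $\|f(0)\|\le L$. Then there is a program of width at most $(pP)^c$ and length at most*
$$(pP)^{cpH}(1+LT/\kappa)\ln(2N)$$
*which maps every $(x,k)\in\mathbb R^d\times\{0,\dots,N\}$ to a point within distance $2\kappa^{p-1}e^{5LT}(1+\|x\|)$ of $Y^{h,x}_{kh}$.*

*Proof of Proposition 4.2.* Let $n=\min\{N,\max\{1,\lfloor\kappa/(hL)\rfloor\}\}$ and define $F\colon\mathbb R^{(p+1)d}\to\mathbb R^{(p+1)d}$ by
$$F(z^0,\dots,z^p)=\big(z^0,\ z^1+hf(z^0),\ \dots,\ z^p+hf(z^{p-1})\big).$$

*Step 1: the local error.* Write $F^k(x,\dots,x)=(z^0_k,\dots,z^p_k)$. We claim that
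$$\|z^p_k-Y^{h,x}_{kh}\|\le\kappa^p(1+\|x\|),\qquad0\le k\le n.\tag{4}$$
If $n=1$, the left-hand side vanishes. Otherwise $nhL\le\kappa$. The numbers $\mu_r=\max_{k\le n}\|z^r_k-Y^{h,x}_{kh}\|$ then satisfy $\mu_r\le\kappa\mu_{r-1}$ and $\mu_0\le\kappa(1+\|x\|+\mu_0)$. The latter gives $\mu_0\le1+\|x\|$, and (4) follows.

*Step 2: activation patterns.* The map $F$ uses $p$ copies of $\Phi$, with at most $pP$ hidden neurons in total. Let $\sigma(Z)$ be the list of the bits $\chi(\text{input of neuron }i)$ in the evaluation of $F(Z)$.

Given any list $\sigma$ of bits, replace the rectifier in neuron $i$ by multiplication with $\sigma_i$. Then $F$ turns into an affine map $F_\sigma$, and the input of neuron $i$ turns into an affine function $\ell_{\sigma,i}$. Induction over the layers shows that
$$\sigma(Z)=\sigma\iff\chi(\ell_{\sigma,i}(Z))=\sigma_i\text{ for all }i,\tag{5}$$
and that in this case $F(Z)=F_\sigma(Z)$.

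Because of the triangular form of $F_\sigma$, component $r$ of $F_\sigma^k(Z)$ is a polynomial in $k$ of degree at most $r$. For $\sigma=\sigma(Z)$ let $\omega_{Z,i}$ be the real polynomial of degree at most $p$ with $\omega_{Z,i}(k)=\ell_{\sigma,i}(F_\sigma^k(Z))$ for all $k\in\mathbb N_0$. Define
$$E_q=\big\{Z\colon\chi(\omega_{Z,i}^{(j)}(0))=\chi(\omega_{Z,i}^{(j)}(q))\text{ for all }i\text{ and }0\le j\le p\big\}.$$

*Step 3: hypothesis (a) of Proposition 2.3.* Let $Z\in E_q$ and $\sigma=\sigma(Z)$. The polynomial $\omega^{(p)}_{Z,i}$ is constant. If $\chi\circ\omega_{Z,i}^{(j+1)}$ is constant on $[0,q]$, then $\omega_{Z,i}^{(j)}$ is monotone there. So is $\chi\circ\omega_{Z,i}^{(j)}$, which is therefore constant. Descending to $j=0$ and using (5), we find that $\sigma(F_\sigma^k(Z))=\sigma$ for $0\le k\le q$. Hence $F^q(Z)=F_\sigma^q(Z)$.

A program can compute and store $\sigma(Z)$. It then obtains $F_\sigma^k(Z)$ and $\omega_{Z,i}(k)$ for $k=0,\dots,p$ by $p+1$ passes through the copies of $\Phi$, with gates controlled by the stored bits in place of the rectifiers. By Lagrange interpolation, $F_\sigma^q(Z)$ and the derivatives of the $\omega_{Z,i}$ at $0$ and $q$ are linear combinations of these values, with coefficients depending only on $p$ and $q$. So hypothesis (a) holds with $Q=(pP)^c$.

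*Step 4: hypothesis (b) of Proposition 2.3.* For a real polynomial $\omega$ of degree at most $e$, the real line splits into at most $e+1$ intervals on which $\chi\circ\omega$ is constant. Indeed, a simple root causes one change of value and a multiple root causes at most two.

Fix $Z$ and write $F^k(Z)=(z_k^0,\dots,z^p_k)$. Order the at most $pH$ hidden layers as follows: first those of the copy evaluated at $z^0$, then those of the copy evaluated at $z^1$, and so on. Consider a layer of the copy evaluated at $z^r$, and a block on which the bits of all earlier layers do not depend on $k$. On this block $z_k^0,\dots,z_k^r$ are polynomials in $k$ of degree at most $r\le p-1$. So are the inputs of the neurons of the layer. We can thus cut the block into at most $1+(p-1)P\le pP$ blocks on which the bits of this layer are constant as well. By induction, $\{0,\dots,n\}$ splits into at most $(pP)^{pH}$ blocks on which $\sigma(F^k(Z))$ is constant.

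On such a block, with first element $k_0$, we have $\omega_{F^k(Z),i}=\omega_{F^{k_0}(Z),i}(k-k_0+\cdot)$. We cut it into at most $1+p^2(p+1)P$ blocks on which all the bits $\chi(\omega^{(j)}_{F^{k_0}(Z),i}(k-k_0))$ are constant. This gives hypothesis (b) with $S=(pP)^{cpH}$.

*Step 5: the global error.* By Proposition 2.3 there is a program of width at most $(pP)^c$ and length at most $(pP)^{cpH}\ln(2N)$ which maps $(x,k)$ to the point $z^p_k$ from (4) for $k\le n$. Let $W=\lceil N/n\rceil\le1+2LT/\kappa$. Given $(x,k)$ with $k\le N$, we run this program $W$ times in succession, with the step numbers $k_i=\min\{n,(k-in)_+\}$, $0\le i<W$. These numbers add up to $k$.

Let $e_i$ be the error after $i$ runs. Lemma 3.2 and (4) give $e_0=0$ and
$$e_{i+1}\le e^{Lk_ih}(1+\kappa^p)e_i+\kappa^pe^{LT}(1+\|x\|).$$
Therefore $e_W\le W\kappa^p\exp(W\kappa^p)e^{2LT}(1+\|x\|)$. Finally,
$$W\kappa^p\le\kappa^{p-1}(1+2LT)\le\min\{\kappa^{p-1}e^{2LT},\tfrac12+LT\},$$
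so $e_W\le2\kappa^{p-1}e^{5LT}(1+\|x\|)$. This finishes the proof of Proposition 4.2. ∎

### 4.3 Space-time error estimates for ANN approximations

**Theorem 4.3.** *There is an absolute constant $c$ with the following property. Let $d,H\in\mathbb N$, $N\in\mathbb N\cup\{\infty\}$, $L,T>0$, and $\varepsilon\in(0,1]$. Let $\Phi\in\mathbf N$ satisfy $\mathcal H(\Phi)\le H$, let $P=\mathcal P(\Phi)$, and assume that $f=\mathcal R(\Phi)\colon\mathbb R^d\to\mathbb R^d$ is $L$-Lipschitz with $\|f(0)\|\le L$. Then, with $T/\infty=0$, there exists $\Psi\in\mathbf N$ with $\mathcal R(\Psi)\in C(\mathbb R^{d+1},\mathbb R^d)$ such that*

*(i) it holds for all $t\in[0,T]$, $x\in\mathbb R^d$ that*
$$\|Y^{T/N,x}_t-(\mathcal R(\Psi))(t,x)\|\le\varepsilon(1+\|x\|^2),$$

*(ii) it holds for all $t\in[0,T]$, $x\in\mathbb R^d$ that $\|(\mathcal R(\Psi))(t,x)\|\le e^{LT}(1+\|x\|)$,*

*(iii) it holds for all $p\in\mathbb N$ that*
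$$\mathcal P(\Psi)\le(pP)^{cpH}\big(e^{LT}/\varepsilon\big)^{1/p},$$

*(iv) it holds that*
$$\mathcal P(\Psi)\le P^{cHd^2}(1+LT)(1+LT+|\ln\varepsilon|).$$

*Proof of Theorem 4.3.* We construct, for each of the bounds in items (iii) and (iv), an ANN which satisfies this bound and items (i) and (ii). The one with the fewest parameters then satisfies all four items.

Let $M=e^{LT}/\varepsilon$, $\Gamma=4dM$, and $K=[0,T]\times[-M,M]^d$. Note that $e^{LT}\le\Gamma$, that $1+LT\le\ln\Gamma$, and that $1+\|x\|\le\Gamma$ on $K$. Let $N'=\min\{N,\lceil\Gamma^6\rceil\}$ and $h=T/N'$. Lemma 3.2(iii) shows that
$$\|Y^{T/N,x}_t-Y_t^{h,x}\|\le2\Gamma^{-2},\qquad(t,x)\in K.\tag{6}$$

Suppose for the moment that a program of width $w$ and length $s$ maps every $(x,k)\in[-M,M]^d\times\{0,\dots,N'\}$ to a point $y$ with
$$\|y-Y^{h,x}_{kh}\|\le\Gamma^{-3}.\tag{7}$$
We extend it to inputs $(t,x)\in K$. Comparisons and subtractions of powers of two give $k=\lfloor t/h\rfloor$ and $r=t/h-k$ in at most $c\ln\Gamma$ instructions. We then compute $y$ and $f(y)$. Finally we extract the first $\lceil5\log_2\Gamma\rceil$ binary digits of $r$ one at a time, and we add $2^{-i}hf(y)$ to the output whenever digit $i$ equals one. The result is $y+\tilde rhf(y)$ with $0\le r-\tilde r\le\Gamma^{-5}$.

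Since $Y_t^{h,x}=Y_{kh}^{h,x}+rhf(Y^{h,x}_{kh})$, Lemma 3.2(i) and (7) bound the distance of this result from $Y_t^{h,x}$ by
$$(1+hL)\Gamma^{-3}+\Gamma^{-5}hLe^{LT}(1+\|x\|)\le2\Gamma^{-2}.$$
By (6), the extended program approximates $Y^{T/N,x}_t$ on $K$ with error at most $4\Gamma^{-2}\le\varepsilon/(4d)$. Let $\pi$ be the projection onto $[-M,M]^d$. Proposition 2.2 provides $\Psi\in\mathbf N$ with
$$\mathcal P(\Psi)\le c(w+P)^6(s+P\ln\Gamma)\tag{8}$$
and $\|Y^{T/N,\pi(x)}_t-(\mathcal R(\Psi))(t,x)\|\le\varepsilon$ on $[0,T]\times\mathbb R^d$. Item (ii) follows from Lemma 3.2(i). Item (i) follows from Lemma 3.2(ii), because
$$e^{LT}\|x-\pi(x)\|\le e^{LT}\|x\|^2/M=\varepsilon\|x\|^2.$$

It remains to supply programs which satisfy (7). We use that $P\ge2d$ and $\ln(2N')\le c\ln\Gamma$.

Lemma 3.6(i) and Proposition 4.1 give such a program with $w\le P^{cHd^2}$ and $s\le P^{cHd^2}(1+LT)\ln\Gamma$. Since $\ln\Gamma=\ln(4d)+LT+|\ln\varepsilon|$, (8) yields item (iv).

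For item (iii) we apply Proposition 4.2 with $20p+1$ in place of $p$ and with $\kappa=\frac12\Gamma^{-1/(2p)}$. The error is at most $2\kappa^{20p}\Gamma^6\le\Gamma^{-4}$, so (7) holds. Moreover $w\le(pP)^c$, and the inequality $\ln\Gamma\le4p\Gamma^{1/(4p)}$ shows that
$$s+P\ln\Gamma\le(pP)^{cpH}\Gamma^{1/(2p)}(\ln\Gamma)^2\le(pP)^{cpH}M^{1/p}.$$
Together with (8) this yields item (iii) and finishes the proof of Theorem 4.3. ∎

Theorem 1.1 is the case $L=\mathfrak C$, $H=\lceil\mathfrak C\rceil$, $p=\lceil1/\delta\rceil$. Vector fields which depend on time or on parameters are covered by appending these to the state.

### 4.4 ANN approximations for transport PDEs

For a Lipschitz continuous $g$, the function $u(t,x)=g(Y^{0,x}_t)$ is the solution, given by the method of characteristics, of the PDE $\partial_tu=\langle f,\nabla_xu\rangle$ with $u(0,\cdot)=g$.

**Corollary 4.4.** *In the setting of Theorem 1.1 let $\alpha>0$, let $g_d\colon\mathbb R^d\to\mathbb R$ be $\mathfrak Cd^{\mathfrak C}$-Lipschitz, and let $u_d(t,x)=g_d(Y^{d,\infty}_{t,x})$. Assume that for all $d\in\mathbb N$, $R\ge1$, $\varepsilon\in(0,1]$ some ANN with at most $\mathfrak C(dR)^{\mathfrak C}\varepsilon^{-\alpha}$ parameters approximates $g_d$ on $\{\|x\|\le R\}$ with uniform error at most $\varepsilon$. Then there exist $C\in\mathbb R$ and $\Xi_{\varepsilon,d}\in\mathbf N$ such that for all $\varepsilon\in(0,1]$, $d\in\mathbb N$ it holds that*
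$$\sup_{[0,T]\times[0,1]^d}|u_d-\mathcal R(\Xi_{\varepsilon,d})|\le\varepsilon\qquad\text{and}\qquad\mathcal P(\Xi_{\varepsilon,d})\le Cd^C\varepsilon^{-\alpha}.$$

*Proof of Corollary 4.4.* Apply Theorem 1.1 with $N=\infty$, $\delta=\alpha$, and accuracy $\varepsilon/(2\mathfrak Cd^{\mathfrak C}(1+d))$. The resulting ANN maps $[0,T]\times[0,1]^d$ into the ball of radius $R=e^{\mathfrak CT}(1+\sqrt d)$. Compose it with an ANN which approximates $g_d$ on this ball with error at most $\varepsilon/2$. The total error is at most $\varepsilon$. If the two ANNs are joined by an identity layer with $2d$ neurons, the number of parameters is at most twice the sum of theirs [6, Proposition 2.16]. This finishes the proof of Corollary 4.4. ∎

## 5 Lower bounds

Proposition 5.1 uses the standard argument of counting affine pieces (cf., e.g., Yarotsky [18]). In Lemma 5.2 and Proposition 5.3 a computation is encoded in a cascade of coordinates of rapidly decreasing magnitude. This idea is inspired by Kawamura's hardness result for Lipschitz differential equations [11].

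### 5.1 Optimality of the logarithmic bound

**Proposition 5.1.** *Let $T>0$ and $\Phi\in\mathbf N$, and assume that $f=\mathcal R(\Phi)\colon\mathbb R^d\to\mathbb R^d$ is not constant. Then there exists $\gamma>0$ such that for all $\varepsilon\in(0,1]$ every $\Psi\in\mathbf N$ which satisfies Theorem 4.3(i) with $N=\infty$ has $\mathcal P(\Psi)\ge\frac12\log_2(\gamma/\varepsilon)$.*

*Proof of Proposition 5.1.* Some cell $C$ has $A_C\ne0$. For small $t>0$ and $x$ in a small ball in the interior of $C$, the flow is smooth and $\partial_t\partial_xY^{0,x}_t=A_Ce^{tA_C}\neq0$. Hence there is a segment in $[0,T]\times\mathbb R^d$, parametrized by $[0,1]$, along which one component $y$ of the flow satisfies $|y''|\ge\kappa>0$.

Along this segment $\mathcal R(\Psi)$ has at most $\prod_k(l_k+1)\le2^{\mathcal P(\Psi)}$ affine pieces, where the $l_k$ are the widths of its hidden layers. So it is affine on some $[a,a+2b]$ with $2b\ge2^{-\mathcal P(\Psi)}$. If $R$ bounds $\|x\|$ on the segment, then
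$$\kappa b^2\le|y(a)-2y(a+b)+y(a+2b)|\le4\varepsilon(1+R^2).$$
Taking $\gamma=\kappa/(16(1+R^2))$ finishes the proof of Proposition 5.1. ∎

### 5.2 Vector fields with many switchings

Let $\zeta$ vanish outside $[0,6]$ and interpolate linearly the values $0,1,1,0,-1,-1,0$ at $0,1,\dots,6$.

**Lemma 5.2.** *Let $k,n\in\mathbb N$, $\zeta_n=\sum_{i=0}^{n-1}\zeta(\cdot-6i)$, and $\eta_j=(6n)^{-j(j+1)/2}$. Let $X\colon[0,1]\to\mathbb R^k$ solve $X'=\tilde f(X)$, $X(0)=(0,-3n\eta_2,\dots,-3n\eta_k)$, for the $1$-Lipschitz vector field*
$$\tilde f(x)=\big(1,\ \eta_1\zeta_n(x_1/\eta_1),\ \dots,\ \eta_{k-1}\zeta_n(x_{k-1}/\eta_{k-1})\big).$$
*Then for every $(i_1,\dots,i_k)\in\{0,\dots,n-1\}^k$ there is a time interval of length $(6n)^{-k}$ on which $X_j/\eta_j\in(6i_j+1,6i_j+2)$ for all $j$.*

*Proof of Lemma 5.2.* The functions $\xi_j=X_j/\eta_j$ satisfy $\xi_1(t)=6nt$ and $\xi_{j+1}'=(6n)^{j+1}\zeta_n(\xi_j)$. We show by induction that $\{\xi_j\in(0,6n)\}$ consists of finitely many *passages*, that is, intervals on which $\xi_j$ runs through $(0,6n)$ with constant velocity $\pm(6n)^j$. This is clear for $j=1$.

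The primitive $V(s)=\int_0^s\zeta_n$ is non-negative and vanishes at $0$ and $6n$. So $\xi_{j+1}=-3n$ outside the passages of $\xi_j$, and $\xi_{j+1}=-3n\pm6nV(\xi_j)$ on a passage with velocity $\pm(6n)^j$. Thus $\xi_{j+1}\in(0,6n)$ exactly when $\xi_j$ is on an upward passage and $V(\xi_j)\in(\frac12,\frac32)$. This means $\xi_j\in(6i+1,6i+2)$ or $\xi_j\in(6i+4,6i+5)$ for some $i$. The first case is an upward passage of $\xi_{j+1}$ and the second is a downward passage, which completes the induction.

Following the upward passages selected by $i_1,\dots,i_{k-1}$ leads to an upward passage of $\xi_k$. It spends the time $(6n)^{-k}$ in $(6i_k+1,6i_k+2)$. This finishes the proof of Lemma 5.2. ∎

For $k=d\ge2$ this vector field is adapted to an arrangement of size $(6n+1)(d-1)$, and $X$ meets the interiors of $n^{d-1}$ different cells. The exponent of $m$ in Theorem 3.7 must therefore grow linearly in $d$.

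### 5.3 Conditional optimality of the high-dimensional bound

We encode a 3-CNF formula in $\nu$ variables by the vector $\beta\in\{0,1\}^{8\nu^3}$ which indicates the triples of literals occurring as its clauses. An ANN *decides 3-SAT* if its realization is positive at $\beta$ exactly when the formula is satisfiable.

**Proposition 5.3.** *Consider Theorem 4.3 with $L=2$, $T=1$, and $N=\infty$. Assume that there are positive numbers $C(p)$ and $e(p)$, $p\in\mathbb N$, such that for all $p$ and $\varepsilon$ item (i) can be achieved with*
$$\mathcal P(\Psi)\le C(p)\,\mathcal P(\Phi)^{e(p)}\varepsilon^{-1/p}\tag{9}$$
*in one of the following two senses:*

*(a) for all admissible $\Phi$ with $\mathcal H(\Phi)\le3$, and $\liminf_{p\to\infty}e(p)/p=0$;*

*(b) for all admissible $\Phi$ of arbitrary depth.*

*Then for every $\delta>0$ there are ANNs with $O(2^{\delta\nu})$ parameters which decide 3-SAT in $\nu$ variables.*

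If the weights have bit length polynomial in the size of the ANN, this conclusion contradicts the non-uniform version of the exponential time hypothesis [8]. Case (a) includes every bound which is polynomial in $\mathcal P(\Phi)$ and $|\ln\varepsilon|$.

*Proof of Proposition 5.3.* Let $k\le\nu$ and $\Lambda\ge1$. Suppose that we have a $1$-Lipschitz vector field $\tilde f$ on $\mathbb R^k$ with $\|\tilde f(0)\|\le1$, a trajectory $X$ with $X(0)\in[-1,1]^k$, and $\Lambda$-Lipschitz functions $a_\lambda\ge0$, indexed by the literals, such that

- $a_\lambda a_{\neg\lambda}=0$ everywhere, and
- for every assignment there is an interval in $[0,1]$ of length at least $1/\Lambda$ on which $a_\lambda(X)\ge1$ for all true literals $\lambda$.

Let $\eta=1/(32\nu^3\Lambda)$ and consider in dimension $d=k+8\nu^3+1$ the system
$$x'=\tilde f(x),\qquad\beta'=0,\qquad y'=\eta\Big(1-\sum_{\lambda_1,\lambda_2,\lambda_3}\big(\beta_{\lambda_1\lambda_2\lambda_3}-a_{\lambda_1}(x)-a_{\lambda_2}(x)-a_{\lambda_3}(x)\big)_+\Big)_+.$$
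Its vector field satisfies the hypotheses of Theorem 4.3 with $L=2$. We start it at $(X(0),\beta,0)$.

If the formula is satisfiable, then $y(1)\ge\eta/\Lambda$. If it is not, then $y(1)=0$. Indeed, at any time some assignment makes all literals with $a_\lambda>0$ true, and a clause violated by this assignment contributes $1$ to the sum.

Let $\varepsilon=\eta/(3\Lambda(1+d))$, so that $\varepsilon^{-1}\le c\nu^6\Lambda^2$. Take $\Psi$ as in (9), fix all inputs except $\beta$, and subtract $\eta/(2\Lambda)$ from its last output. This gives an ANN with at most $\mathcal P(\Psi)$ parameters which decides 3-SAT.

In case (a) fix $k$, let $n=2^{\lceil\nu/k\rceil}$, and take $\tilde f$ and $X$ from Lemma 5.2. Identify the variables with $\nu$ of the binary digits of $i_1,\dots,i_k$. If $\lambda$ refers to a digit of $i_j$, let
$$a_\lambda(x)=\sum_i\big(\zeta(x_j/\eta_j-6i)\big)_+,$$
where $i$ runs over the values of $i_j$ which make $\lambda$ true. The requirements hold with $\Lambda=(6n)^{k^2}$, and the system is realized by an ANN with three hidden layers and at most $(2n\nu)^c$ parameters. For fixed $p$ and $k$, the bound (9) is therefore at most a polynomial in $\nu$ times
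$$2^{\nu(c\,e(p)/k+2k/p)}.$$
Choose $p\ge1/\delta$ with $e(p)\le\delta^2p$, and let $k=\lceil\delta p\rceil$. The exponent is then at most $(c+4)\delta\nu$, and $\delta>0$ is arbitrary.

In case (b) take $k=1$, $\tilde f=1$, and $X(t)=t$, and let $\Theta(x)=1-|2x-1|$. To the $r$-th variable and its negation assign the functions $2^{\nu+2}(\pm(\Theta^{r-1}(x)-\frac12))_+$, where $\Theta^{r-1}$ is the iterate. Every assignment occurs as the sign pattern of $(\Theta^{r-1}-\frac12)_{r\le\nu}$ on one dyadic interval of length $2^{-\nu}$. On the middle half of this interval $|\Theta^{r-1}-\frac12|\ge2^{-\nu-2}$. So the requirements hold with $\Lambda=2^{2\nu+1}$, and the system is realized by an ANN with at most $(2\nu)^c$ parameters. The bound (9) is at most a polynomial in $\nu$ times $2^{4\nu/p}$, and $p$ is arbitrary. This finishes the proof of Proposition 5.3. ∎

## References

[1] J. Ackermann, A. Jentzen, B. Kuckuck, and J. L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876 (2024).

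[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[3] P. Beneventano, P. Cheridito, A. Jentzen, and P. von Wurstemberger. High-dimensional approximation spaces of artificial neural networks and applications to partial differential equations. arXiv:2012.04326 (2020).

[4] M. K. Çamlıbel, J.-S. Pang, and J. Shen. Conewise linear systems: non-Zenoness and observability. *SIAM J. Control Optim.* 45 (2006), 1769–1800.

[5] W. Dahmen. Compositional sparsity, approximation classes, and parametric transport equations. arXiv:2207.06128 (2022).

[6] P. Grohs, F. Hornung, A. Jentzen, and P. Zimmermann. Space-time error estimates for deep neural network approximations for differential equations. arXiv:1908.03833 (2019).

[7] F. Hornung, A. Jentzen, and D. Salimova. Space-time deep neural network approximations for high-dimensional partial differential equations. arXiv:2006.02199 (2020).

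[8] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. System Sci.* 62 (2001), 367–375.

[9] A. Jentzen, D. Salimova, and T. Welti. A proof that deep artificial neural networks overcome the curse of dimensionality in the numerical approximation of Kolmogorov partial differential equations with constant diffusion and nonlinear drift coefficients. arXiv:1809.07321 (2018).

[10] W. Kang and Q. Gong. Neural network approximations of compositional functions with applications to dynamical systems. arXiv:2012.01698 (2020).

[11] A. Kawamura. Lipschitz continuous ordinary differential equations are polynomial-space complete. *Comput. Complexity* 19 (2010), 305–332.

[12] A. Kratsios, S. Brugiapaglia, B. J. Kim, G. Cousins, and H. Sáez de Ocáriz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705 (2026).

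[13] F. Laakmann and P. Petersen. Efficient approximation of solutions of parametric linear transport equations by ReLU DNNs. arXiv:2001.11441 (2020).

[14] J. Lu, Z. Shen, H. Yang, and S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.* 53 (2021), 5465–5506.

[15] J. Müller. On the space-time expressivity of ResNets. arXiv:1910.09599 (2019).

[16] J. Shen. Robust non-Zenoness of piecewise affine systems with applications to linear complementarity systems. *SIAM J. Optim.* 24 (2014), 2023–2056.

[17] H. J. Sussmann. Bounds on the number of switchings for trajectories of piecewise analytic vector fields. *J. Differential Equations* 43 (1982), 399–418.

[18] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94 (2017), 103–114.
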